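# Bootstrapping Fitted Q-Evaluation: A Short Proof of Distributional Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrap turns fitted Q-evaluation (FQE) into a tool for statistical inference in batch reinforcement learning. Hao et al. (2021) justified this for linear function approximation by showing that the bootstrap error and the true evaluation error share a Gaussian limit. We give a short, self-contained proof of their theorem. We write FQE as one linear system, whose error satisfies an exact identity. One elementary lemma then gives both limits, and a telescoping sum gives their variance. The argument has no linearization remainder and uses no delta method, martingale central limit theorem, Mallows metric or empirical process theory. It yields almost sure convergence, allows a ridge penalty, and also applies to subsampling and to resampling single transitions.

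## 1. Introduction

Off-policy evaluation (OPE) asks for the value of a target policy when the only available episodes were collected under another policy. Fitted Q-evaluation (FQE) answers this question by a backward sequence of regressions (Le et al., 2019). With linear features and a completeness condition, its error is minimax optimal (Duan & Wang, 2020).

To act on such an estimate, one also needs to know how its error is distributed. Hao et al. (2021) proposed to resample episodes and rerun FQE. Their main theorem says that this procedure recovers the limiting error distribution, a centered Gaussian with an explicit variance. The purpose of this paper is to prove that theorem as simply as we can.

The contributions are the following.

- We prove asymptotic normality of FQE (Theorem 4.2) and distributional consistency of its bootstrap (Theorem 5.1) by applying one lemma twice. Appendices A.1–A.4 contain the entire proof, which quotes no result about FQE or the bootstrap.
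- We clarify the case of zero variance. Both limit laws hold in that case, but the accompanying uniform comparison of distribution functions can fail (Remark 5.2).
- We use the same lemma to validate the subsampled bootstrap and the bootstrap by transitions (Proposition 6.1).

**Related Work.** Hao et al. (2021) treat the two limits separately. For normality, they split the error into three terms, apply a martingale central limit theorem to one, and bound the others with concentration results of Duan & Wang (2020). For the bootstrap, they analyze an estimated transition matrix in the Mallows metric, using lemmas of Bickel & Freedman (1981) and Eck (2018). They then differentiate a matrix polynomial and match the resulting Kronecker-product variance with the first one.

The closest later work is Zhang et al. (2022), who stack the regressions into one estimating equation. They cover differentiable function classes by Z-estimation theory, verifying Glivenko–Cantelli and Donsker conditions through bracketing. We borrow their stacking, but consider only the linear setting of the original theorem. Another available route views FQE as a smooth function of sample means. It needs the bootstrap central limit theorem, the bootstrap delta method (van der Vaart, 1998, Chapter 23) and a derivative calculation. We need only the bounded case of the first ingredient, which we prove in one display. For tabular problems, Kostrikov & Nachum (2020) bootstrap independent transitions, while Su et al. (2026) and Wang et al. (2026) resample from a fitted model.

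Our ingredients are classical. The linear-system view comes from least-squares temporal difference learning (Bradtke & Barto, 1996); see Amortila et al. (2026) for a recent treatment. Writing a bootstrap error as an inverse matrix times an average of residuals goes back at least to Freedman (1981; 1984), and Hao et al. do so for their transition matrix. Proving a limit law along deterministic sequences of distributions, and then substituting the empirical ones, is the method of Beran (1984). The weights $\Sigma^{-1}\nu_h^\pi$ used below appear in Duan & Wang (2020). Our contribution is to combine these ideas so that the remainder bounds, the differentiation and the second variance calculation all disappear.

## 2. Preliminary

We work with a Markov decision process that has state space $\mathcal S$, action space $\mathcal A$, transition kernel $P$, reward function $r:\mathcal S\times\mathcal A\to[0,1]$ and horizon $H$. Write $[H]=\{1,\dots,H\}$. The value functions of a target policy $\pi$ are determined by $V^\pi_{H+1}=0$ and the Bellman equations

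$$
Q_h^\pi(s,a)=r(s,a)+\int V_{h+1}^\pi(s')\,P(\mathrm ds'|s,a),\qquad V_h^\pi(s)=\int Q_h^\pi(s,a)\,\pi(\mathrm da|s).
$$

**Off-policy evaluation.** The quantity of interest is $v_\pi=\int V_1^\pi\,\mathrm d\xi_1$, for a known initial distribution $\xi_1$. The dataset $\mathcal D$ holds the first $K$ terms of an i.i.d. sequence of episodes, generated by an unknown behavior policy. A generic episode is written

$$
(s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1}),
$$

and a superscript $k$ marks the $k$th one. Given the history through $(s_j,a_j)$, the next state has law $P(\cdot|s_j,a_j)$ and the reward $r_j\in[0,1]$ has mean $r(s_j,a_j)$. This includes deterministic rewards. We use $\mathbb E$ for expectation under the behavior policy, and $\mathbb E^\pi$ for expectation under $\pi$ started from $\xi_1$. Set $N=KH$. Limits are taken as $K\to\infty$ with the model fixed.

**Fitted Q-evaluation.** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfy $\|\phi(s,a)\|_\infty\le1$, and put $\phi^\pi(s)=\int\phi(s,a)\,\pi(\mathrm da|s)$. Starting from $\hat w_{H+1}=0$, linear FQE computes, for $h=H,\dots,1$,

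$$
\hat w_h\in\operatorname*{argmin}_{y\in\mathbb R^d}\ \sum_{k=1}^K\sum_{j=1}^H\Big(\phi(s_j^k,a_j^k)^\top y-r_j^k-\phi^\pi(s_{j+1}^k)^\top\hat w_{h+1}\Big)^2+\lambda\|y\|_2^2. \tag{1}
$$

It returns $\hat v_\pi=(\nu_1^\pi)^\top\hat w_1$, where $\nu_h^\pi=\mathbb E^\pi[\phi(s_h,a_h)]$. Ties may be broken by any measurable rule. The penalty is scaled as in the proofs of Hao et al. (2021, Appendix A.2). We allow any deterministic $\lambda=\lambda_N\ge0$ with $\lambda=o(\sqrt N)$, and in particular any constant.

## 3. Bootstrapping Fitted Q-Evaluation

The method of Hao et al. (2021) is the bootstrap of Efron (1979) with the episode as sampling unit. Select $K$ episodes from $\mathcal D$ uniformly and independently, and run Eq. (1) on them with the same $\lambda$. Denote the outputs by $\hat w_h^*$ and $\hat v_\pi^*$, and write $\mathbb P^*,\mathbb E^*$ for probability and expectation given $\mathcal D$. The law of $\hat v_\pi^*-\hat v_\pi$ under $\mathbb P^*$ serves as the estimate of the law of $\hat v_\pi-v_\pi$.

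## 4. Asymptotic Distribution of FQE

We first identify the distribution that the bootstrap has to reproduce. The proof is in Appendix A.3.

**Notations.** Let $\mathcal F=\{\phi^\top y:y\in\mathbb R^d\}$ and $\mathcal P^\pi f(s,a)=\iint f(s',a')\,\pi(\mathrm da'|s')P(\mathrm ds'|s,a)$. For a generic episode, set

$$
\phi_j=\phi(s_j,a_j),\qquad \varepsilon_{h,j}=Q_h^\pi(s_j,a_j)-r_j-V_{h+1}^\pi(s_{j+1}),
$$

$$
\Sigma=\frac1H\sum_{j=1}^H\mathbb E[\phi_j\phi_j^\top],\qquad 
\Omega_{h_1,h_2}=\frac1H\sum_{j=1}^H\mathbb E[\phi_j\phi_j^\top\varepsilon_{h_1,j}\varepsilon_{h_2,j}].
$$

**Condition 4.1 (Policy completeness).** $r\in\mathcal F$ and $\mathcal P^\pi\mathcal F\subseteq\mathcal F$.

**Theorem 4.2 (Asymptotic normality; Hao et al., 2021).** *If $\Sigma$ is positive definite and Condition 4.1 holds, then $\sqrt N(\hat v_\pi-v_\pi)\xrightarrow{d}\mathcal N(0,\sigma^2)$, where*

$$
\sigma^2=\sum_{h_1=1}^H\sum_{h_2=1}^H(\nu_{h_1}^\pi)^\top\Sigma^{-1}\Omega_{h_1,h_2}\Sigma^{-1}\nu_{h_2}^\pi. \tag{2}
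$$

Hao et al. write this symmetric sum as its diagonal plus twice its upper triangle. As usual, $\mathcal N(0,0)$ is the point mass at zero.

## 5. Distributional Consistency of Bootstrapping FQE

We now state the main theorem. It is proved in Appendix A.4.

**Theorem 5.1 (Distributional consistency; Hao et al., 2021).** *Under the assumptions of Theorem 4.2, for almost every sequence of episodes,*

$$
\sqrt N(\hat v_\pi^*-\hat v_\pi)\xrightarrow{d}\mathcal N(0,\sigma^2)\quad\text{under }\mathbb P^*. \tag{3}
$$

*If $\sigma>0$, it follows that, almost surely,*

$$
\sup_{t\in\mathbb R}\Big|\mathbb P^*\big(\sqrt N(\hat v_\pi^*-\hat v_\pi)\le t\big)-\mathbb P\big(\sqrt N(\hat v_\pi-v_\pi)\le t\big)\Big|\to0. \tag{4}
$$

The idea is that FQE solves an average of independent linear systems, one per episode. The limiting error of such a solution depends only on the first two moments of a single system. A fresh episode and an episode drawn from $\mathcal D$ have asymptotically the same moments, so they produce the same limit.

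**Remark 5.2 (Zero variance).** Hao et al. state Eq. (4) for $t\in(0,1)$ and do not mention the condition $\sigma>0$. Appendix B gives a three-state example with $\sigma=0$ in which that version is false, so the condition cannot simply be dropped. When $\sigma=0$, Theorem 4.2 and Eq. (3) remain valid. They give Eq. (4) with the supremum restricted to $|t|\ge\eta$, for every $\eta>0$.

The usual consequences for inference follow. Let $q_\delta$ be the lower $\delta$-quantile of $\hat v_\pi^*-\hat v_\pi$ under $\mathbb P^*$.

**Corollary 5.3 (Coverage and moments).** *Suppose the assumptions of Theorem 4.2 hold.*

1. *If $\sigma>0$ and $\delta\in(0,1)$, then $\mathbb P\big(v_\pi\in[\hat v_\pi-q_{1-\delta/2},\ \hat v_\pi-q_{\delta/2}]\big)\to1-\delta$.*
2. *If $\limsup_K\mathbb E^*|\sqrt N(\hat v_\pi^*-\hat v_\pi)|^\beta<\infty$ almost surely for some $\beta>2$, then all moments of positive integer order below $\beta$ converge almost surely in Eq. (3).*

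## 6. Subsampled and Transition-Level Bootstrapping FQE

Because only moments matter, the proof applies to other resampling rules. The *subsampled bootstrap* of Hao et al. (2021), adapted from Sengupta et al. (2016), first picks $m\le K$ episodes without replacement. It then draws $K$ episodes from this subset with replacement, and reports the FQE value of the resample minus that of the subset. The *bootstrap by transitions* draws $N$ tuples $(s,a,r,s')$ with replacement from the $N$ recorded ones, and reports their FQE value minus $\hat v_\pi$.

**Proposition 6.1.** *Under the assumptions of Theorem 4.2, Eq. (3) also holds for the difference reported by (a) the subsampled bootstrap with any $m=m_K\to\infty$, and (b) the bootstrap by transitions.*

**Remark 6.2.** Hao et al. report experiments in which the bootstrap by transitions fails, and attribute this to dependence within episodes. Part (b) shows that, under the assumptions of their theorem, this dependence causes no inconsistency: the Bellman residuals at different steps are uncorrelated. Gonçalves & Kilian (2004) prove an analogous result for autoregressions. We make no claim about finite samples or about settings outside these assumptions.

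## 7. Conclusion

For linear FQE, asymptotic normality and bootstrap consistency are two instances of one fact about averaged linear systems. The Markov structure is needed only to identify the population solution and its variance. The exact error identity depends on linearity, so nonlinear function classes still call for arguments such as those of Zhang et al. (2022).

## A. Proofs of Main Theorems

Besides the strong law of large numbers, Chebyshev's inequality and Slutsky's lemma, we use two textbook facts (van der Vaart, 1998, Chapter 2). Pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution (Lévy). If the limit law has a continuous distribution function, then the distribution functions converge uniformly (Pólya).

### A.1. Equivalence between FQE and a linear system

Write $x\in\mathbb R^{Hd}$ in blocks $x_1,\dots,x_H\in\mathbb R^d$, with the convention $x_{H+1}=0$. To step $j$ of an episode, attach the matrix $A^{(j)}$ and the vector $b^{(j)}$ given by

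$$
(A^{(j)}x)_h=\phi_j\big(\phi_j^\top x_h-\phi^\pi(s_{j+1})^\top x_{h+1}\big),\qquad (b^{(j)})_h=\phi_jr_j,\qquad h\in[H].
$$

To the whole episode, attach $(A,b)=\frac1H\sum_j(A^{(j)},b^{(j)})$. All entries lie in $[-1,1]$. If $(\hat A,\hat b)$ is the average of $(A,b)$ over $\mathcal D$, then the normal equations of Eq. (1), divided by $N$, read

$$
\big(\hat A+\tfrac\lambda NI\big)\hat w=\hat b. \tag{5}
$$

**The mean of $A$.** Condition 4.1 provides a matrix $M$ with $\mathcal P^\pi\phi^\top=\phi^\top M$. Conditioning on the current state and action shows that $(\nu_h^\pi)^\top M=(\nu_{h+1}^\pi)^\top$ for $h<H$, and that $G=\mathbb EA$ satisfies

$$
(Gx)_h=\Sigma\,(x_h-Mx_{h+1}).
$$

Thus $G$ is block triangular with diagonal blocks $\Sigma$, and so it is invertible. Let $u$ have blocks $u_h=\Sigma^{-1}\nu_h^\pi$. For every $x$,

$$
u^\top Gx=\sum_{h=1}^H(\nu_h^\pi)^\top x_h-\sum_{h=1}^{H-1}(\nu_{h+1}^\pi)^\top x_{h+1}=(\nu_1^\pi)^\top x_1. \tag{6}
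$$

**The residual.** By Condition 4.1 and backward induction, $Q_h^\pi=\phi^\top w_h$ for some $w\in\mathbb R^{Hd}$. Then $v_\pi=(\nu_1^\pi)^\top w_1$, and $z^{(j)}=A^{(j)}w-b^{(j)}$ has blocks $\phi_j\varepsilon_{h,j}$. By the Bellman equation, $z^{(j)}$ has mean zero given the history through $(s_j,a_j)$. That history determines $z^{(i)}$ for $i<j$, so these vectors are centered and uncorrelated. Hence

$$
Gw=\mathbb Eb,\qquad \operatorname{Cov}(b-Aw)=\frac1{H^2}\sum_{j=1}^H\mathbb E\big[z^{(j)}z^{(j)\top}\big]=\frac\Omega H, \tag{7}
$$

where $\Omega$ has blocks $\Omega_{h_1,h_2}$. In this notation, Eq. (2) says that $\sigma^2=u^\top\Omega u$.

### A.2. A limit law for averaged linear systems

**Lemma A.1.** *Let $(A_n,b_n)$ and $(A,b)$ be uniformly bounded random pairs, each consisting of a square matrix and a vector of the same fixed dimension. Suppose that $G=\mathbb EA$ is invertible, and that all first and second moments of the entries of $(A_n,b_n)$, including mixed ones, converge to those of $(A,b)$. Put*

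$$
\theta=G^{-1}\mathbb Eb,\qquad C=\operatorname{Cov}(b-A\theta),\qquad \theta_n=(\mathbb EA_n)^{-1}\mathbb Eb_n\quad(n\text{ large}).
$$

*Let $(\bar A_n,\bar b_n)$ be the average of $n$ independent copies of $(A_n,b_n)$, and let the random vector $\hat\theta_n$ solve $\bar A_n\hat\theta_n=\bar b_n$. Then*

$$
\sqrt n\,G(\hat\theta_n-\theta_n)\xrightarrow{d}\mathcal N(0,C).
$$

*Here $n$ may run through any infinite set of positive integers.*

*Proof.* The vector $z_n=b_n-A_n\theta_n$ has mean zero. Since $\theta_n\to\theta$, it is bounded uniformly in $n$, and $\mathbb E[z_nz_n^\top]\to C$. The average of its $n$ copies is exactly

$$
\bar z_n=\bar b_n-\bar A_n\theta_n=\bar A_n(\hat\theta_n-\theta_n).
$$

For each fixed vector $t$, expanding the exponential gives

$$
\mathbb E\,e^{\mathrm i\sqrt n\,t^\top\bar z_n}=\Big(1-\frac{\mathbb E(t^\top z_n)^2}{2n}+O(n^{-3/2})\Big)^n\to e^{-t^\top Ct/2},
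$$

so $\sqrt n\,\bar z_n\xrightarrow{d}\mathcal N(0,C)$. The entries of $\bar A_n$ have variance $O(1/n)$, so $\bar A_n\to G$ in probability. With probability tending to one, $\bar A_n$ is therefore invertible and $\sqrt n\,G(\hat\theta_n-\theta_n)=G\bar A_n^{-1}\sqrt n\,\bar z_n$. Since $G\bar A_n^{-1}\to I$ in probability, Slutsky's lemma finishes the proof. $\blacksquare$

For the pair $(A,b)$ of Appendix A.1, Eq. (7) gives $\theta=w$ and $C=\Omega/H$.

### A.3. Proof of Theorem 4.2: Asymptotic normality of FQE

Apply Lemma A.1 with $n=K$, taking $(A_K,b_K)$ to be $(A+\frac\lambda NI,\ b)$ evaluated on **a fresh episode**. By Eq. (5), we may take $\hat\theta_K=\hat w$. Since $(G+\frac\lambda NI)\theta_K=Gw$, we have $G(\theta_K-w)=-\frac\lambda N\theta_K=o(N^{-1/2})$. As $N=KH$, the lemma yields

$$
\sqrt N\,G(\hat w-w)\xrightarrow{d}\mathcal N(0,\Omega).
$$

Multiply by $u^\top$. By Eq. (6), the left side becomes $\sqrt N(\hat v_\pi-v_\pi)$, and the limit becomes $\mathcal N(0,\sigma^2)$. $\blacksquare$

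### A.4. Proof of Theorem 5.1: Distributional consistency of bootstrapping FQE

By the strong law, the finitely many first and second empirical moments of $(A,b)$ converge almost surely to their expectations. Fix a sequence of episodes for which they do.

Apply Lemma A.1 with $n=K$, now taking $(A_K,b_K)$ to be $(A+\frac\lambda NI,\ b)$ evaluated on **an episode drawn uniformly from $\mathcal D$**. The mean of this pair is $(\hat A+\frac\lambda NI,\ \hat b)$, so Eq. (5) gives $\theta_K=\hat w$ for large $K$. The same equation for the resample lets us take $\hat\theta_K=\hat w^*$. Hence, under $\mathbb P^*$,

$$
\sqrt N\,G(\hat w^*-\hat w)\xrightarrow{d}\mathcal N(0,\Omega).
$$

Multiplying by $u^\top$ and using Eq. (6) proves Eq. (3). If $\sigma>0$, both distribution functions in Eq. (4) converge uniformly to that of $\mathcal N(0,\sigma^2)$ by Pólya's theorem, which proves Eq. (4). $\blacksquare$

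This completes the proof of the main theorem. The remaining sections concern the supplementary statements.

### A.5. Proofs of Corollary 5.3 and Proposition 6.1

**Corollary 5.3.** Let $\Phi$ be the standard normal distribution function. When $\sigma>0$, the limit in Eq. (3) has a continuous, strictly increasing distribution function. Thus $\sqrt Nq_\delta\to\sigma\Phi^{-1}(\delta)$ almost surely for each $\delta\in(0,1)$. The interval covers $v_\pi$ exactly when

$$
\sqrt Nq_{\delta/2}\le\sqrt N(\hat v_\pi-v_\pi)\le\sqrt Nq_{1-\delta/2},
$$

so the first claim follows from Theorem 4.2 and Slutsky's lemma. In the second claim, the moment bound makes all lower powers uniformly integrable for large $K$, so their expectations converge by Eq. (3). $\blacksquare$

**Proposition 6.1(a).** Fix a sequence of episodes as in Appendix A.4. Call a subset of size $m$ *good* if its first and second empirical moments of $(A,b)$ are within $m^{-1/3}$ of those of $\mathcal D$. An average of $m$ bounded values sampled without replacement is unbiased and has variance $O(1/m)$. By Chebyshev's inequality, the subset is good with probability tending to one.

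The argument of Appendix A.4 applies to any deterministic sequence of good subsets in place of $\mathcal D$. Given a bounded continuous test function, choose for each $K$ the good subset whose bootstrap expectation is farthest from the Gaussian one. Convergence along this sequence gives uniform convergence over good subsets. Averaging over the subset proves the claim. $\blacksquare$

**Proposition 6.1(b).** Let $J$ be uniform on $[H]$ and independent of the episode. The pair $(A^{(J)},b^{(J)})$ has mean $(G,Gw)$, and its residual at $w$ has covariance $\frac1H\sum_j\mathbb E[z^{(j)}z^{(j)\top}]=\Omega$. By the strong law over episodes, the first and second moments of the pair attached to a uniformly chosen recorded transition converge almost surely to those of $(A^{(J)},b^{(J)})$. Repeat Appendix A.4 with this sampling unit, $n=N$ and $C=\Omega$. $\blacksquare$

## B. Supporting Results

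**Example B.1 (Failure of Eq. (4) at zero variance).** Take states $0,1,2$ with rewards $\frac12,0,1$, a single action, one-hot features, $H=3$ and $\lambda=0$. Every episode starts at $0$. State $0$ repeats with probability $p$ and otherwise moves to $1$. State $1$ moves to the absorbing state $2$. The paths $000$, $001$ and $012$ have returns $\frac32$, $1$ and $\frac32$, so the value is

$$
v(p)=\tfrac32-\tfrac12p(1-p)=\tfrac{11}8+\tfrac12\big(p-\tfrac12\big)^2.
$$

Let $p=\frac12$. The assumptions of Theorem 4.2 hold. Whenever the data contain the path $012$, FQE is dynamic programming in the empirical chain. It then returns $v(\hat p)$, where $\hat p$ is the fraction of transitions from $0$ that stay at $0$. Almost surely, this path is in $\mathcal D$ for large $K$, and it is in the resample with $\mathbb P^*$-probability tending to one.

Use Lemma A.1 in dimension one, with $A$ counting an episode's transitions from $0$ and $b$ counting those that stay at $0$. The residual $b-A/2$ is centered and not identically zero. As in Appendices A.3 and A.4, there is a $\kappa>0$ such that

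$$
Z_K=\sqrt K\big(\hat p-\tfrac12\big)/\kappa\qquad\text{and}\qquad Z_K^*=\sqrt K(\hat p^*-\hat p)/\kappa
$$

converge in distribution to $\mathcal N(0,1)$, the latter under $\mathbb P^*$ almost surely. Thus $\hat v_\pi-v_\pi=O_{\mathbb P}(1/K)$, which forces $\sigma=0$. Moreover,

$$
\mathbb P(\hat v_\pi\le v_\pi)=\mathbb P(Z_K=0)+o(1)\to0,
$$

whereas Pólya's theorem gives, almost surely,

$$
\mathbb P^*(\hat v_\pi^*\le\hat v_\pi)=\mathbb P^*\big(|Z_K^*+Z_K|\le|Z_K|\big)+o(1)=\Phi(2|Z_K|)-\tfrac12+o(1).
$$

The gap in Eq. (4) at $t=0$ therefore converges in distribution to an almost surely positive variable. By right-continuity, the supremum over $t\in(0,1)$ is at least this gap, so it does not tend to zero even in probability. $\blacksquare$
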